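# The Statistical Price of Mean Activation Approximated Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAC optimizer of Seung, Lee and Ko suppresses one direction of curvature in each layer, the direction of the mean activation. But curvature is also what allows a large step size to rule out bad minima. We ask what is lost statistically when this direction is suppressed. We answer the question for bias-free two-layer ReLU networks of arbitrary width, trained on polynomially many Gaussian inputs in dimension $d$. Let $n$ be the sample size, $\eta$ the step size, $B$ the batch size, and $b=\min\{B,d\}$. For $n\ge bd$, the worst mean absolute test error of a linearly stable minimum of MAC is of order $b/(\eta\sqrt n)$, with no logarithmic gap. For SGD it is $O(\sqrt b/(\eta\sqrt n))$. The loss is not confined to the worst case. We give a fixed target on two coordinates for which the most stable minima of SGD all generalize once $n\ge d^{1+\kappa}$. The most stable minima of MAC are all nearly as bad as the zero predictor, or worse, until $n$ reaches order $bd$. At large batch size, a rank-one change of the optimizer thus moves the sample threshold from about $d$ to $d^2$.

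## 1 Introduction

Kronecker-factored optimizers such as KFAC [2] precondition each layer with the second moment matrix $A$ of its input activations. Seung, Lee and Ko [1] observed that $A$ has a dominant eigenvalue whose eigenvector is nearly the mean activation $\bar a$. Their method, MAC, damps the gradient along $\bar a$ and leaves the other directions alone. It costs little more than SGD, and they recommend running it with the same step size.

For optimization, the dominant eigenvalue is an obstacle. For generalization, it may be useful. Take a ReLU layer with weight matrix $W$ and standard Gaussian inputs. In the population, $\|\bar a\|^2=\|W\|_F^2/(2\pi)$, while the centered covariance has norm at most $\|W\|^2$. SGD is stable only where the curvature is at most $2/\eta$. The eigenvalue that MAC removes is therefore the one through which the step size bounds the Frobenius norm of $W$.

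In this work, we ask whether the stable minima of MAC still generalize, and how many samples they need. Three structural facts determine the answer. (i) Stability under MAC constrains $W$ away from a single "mean neuron". (ii) Since activations are nonnegative, this neuron is statistically harmless however large it is. (iii) The remaining constraint behaves like a bound on the spectral norm, and such a bound leaves room to fit order $d^2$ arbitrary labels. Our contributions are as follows.

- We determine, up to constants, the worst test error of a stable minimum of MAC as a function of step size, batch size, dimension and sample size (Theorem 5.1).
- We show that, at step sizes of order $\sqrt{b/d}$, MAC can stably memorize order $bd$ arbitrary signs. SGD cannot do so for more than order $d$ random signs (Theorem 5.2).
- We construct a target for which a large enough step size leaves SGD with only good minima and MAC with only bad ones. The separation holds for $d^{1+\kappa}\le n\le c\,bd$, and the upper end has the optimal order (Theorem 5.3).

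## 2 Related Work

MAC belongs to a family of simplifications of KFAC that includes FOOF [3] and Eva [4]. Its convergence analysis in [1] freezes the output layer, so the mean of the hidden activations does not appear there. That a nonzero mean creates an outlying eigenvalue goes back to LeCun, Kanter and Solla [5]. Karakida, Akaho and Amari [6] study its removal in wide random networks.

Linear stability as a rule for selecting minima was developed in [7, 8, 9], and its preconditioned form was studied in [10]. Mulayoff, Michaeli and Soudry [11] derive smoothness of stable univariate ReLU networks by bounding the top curvature from below with the mean gradient. MAC suppresses the output-layer part of that vector. With biases, flat minima can fail to generalize [12, 13]. Without biases, Wen, Li and Ma [12] prove that all minima of least Hessian trace learn XOR. Multi-index targets are treated in [14].

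Vardi, Shamir and Srebro [15] show that spectral norm constraints are weaker than Frobenius constraints in a distribution-free setting. Memorization by correlating neurons with labels appears in [16, 17], and we use such a construction in Appendix C. We also borrow gated linear units [19], a one-sided form of the weight distribution condition [20], the packing argument for Gelfand widths [21], and the use of duality to place the intersection of a cube and a ball inside a random convex body [22].

Our results build most directly on Wu and Su [18]. They treat bias-free two-layer ReLU networks on the sphere, with $n\gtrsim d^2$ up to logarithms. They bound the squared test error of stable minima by $\tilde O(1/(\eta^2n))$ at batch size one and by $\tilde O(d/(\eta^2n))$ at full batch. Their argument shows that curvature bounds the Frobenius norms of both layers, and our SGD baseline is an adaptation of it. For MAC that step is unavailable, and the rate is different. To our knowledge, no earlier work bounds the test error of the stable minima of MAC in either direction.

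## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Function norms $\|\cdot\|_{L^p}$ are taken under $N(0,I_d)$. The symbols $\hat{\mathbb E}$ and $\hat{\mathbb P}$ denote averages over the training set, and $\phi(t)=\max\{t,0\}$.

Fix $\delta\in(0,1)$ and $\kappa\in(0,1/2)$. Unless stated otherwise, positive constants $c,C$ depend only on $\delta$ and $\kappa$. Each result about the sample holds with probability at least $1-\delta$ for all sufficiently large $d$, simultaneously over all network widths.

### 3.2 Setup for Architecture and Training

**Assumption 3.1.** The inputs $x_1,\dots,x_n$ are independent $N(0,I_d)$ vectors, and $d^{1+\kappa}\le n\le d^{1/\kappa}$.

This assumption is in force throughout. Let $X$ be the matrix with rows $x_i$. A network $\theta=(W,v)$ of finite width $m$, where $W$ has rows $w_j$, computes
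$$a(x)=\phi(Wx),\qquad f_\theta(x)=v^\top a(x).$$
Its *path norm* is $\sum_j|v_j|\|w_j\|$. Put
$$\bar x=\hat{\mathbb E}x,\qquad \bar a=\hat{\mathbb E}a,\qquad A=\hat{\mathbb E}aa^\top,\qquad \Sigma=A-\bar a\bar a^\top .$$

Both layers are trained on the loss $\frac12(f_\theta(x_i)-y_i)^2$. Let $\mathcal L_B$ be its average over $B$ indices drawn uniformly with replacement, where $B=\infty$ means the full batch. MAC with decoupled damping [1, Eq. (7)] performs
$$w_j\gets w_j-\eta M_0\nabla_{w_j}\mathcal L_B,\qquad v\gets v-\eta M_1\nabla_v\mathcal L_B,$$
$$M_0=I-\frac{\bar x\bar x^\top}{\rho_0+\|\bar x\|^2},\qquad M_1=I-\frac{\bar a\bar a^\top}{\rho+\|\bar a\|^2},$$
with $\rho_0,\rho>0$. SGD is the case $M_0=I$, $M_1=I$. We use the exact means that the moving averages in [1] estimate, and we omit momentum and weight decay.

A network is *regular* if $w_j^\top x_i\ne0$ for all $i,j$. A *minimum* is a regular network with $f_\theta(x_i)=y_i$ for all $i$. At a minimum, set
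$$M=\operatorname{diag}(M_0,\dots,M_0,M_1),\qquad g_i=M^{1/2}\nabla_\theta f_\theta(x_i),\qquad H=\hat{\mathbb E}gg^\top,$$
and let $H_B$ be the batch average of $g_ig_i^\top$. All residuals vanish, so the dependence of $M$ on $\theta$ does not affect the linearized update. In the coordinates $\xi=M^{-1/2}\Delta\theta$, that update is $\xi_{t+1}=(I-\eta H_B)\xi_t$, with a fresh batch at each step.

**Definition 3.2.** A minimum is *stable* if $\sup_t\mathbb E\|\xi_t\|^2<\infty$ for every $\xi_0$.

We use the parameters
$$b=\min\{B,d\},\qquad \tau=\sqrt{d/n},\qquad S=\frac{\sqrt{b/d}}{\eta}.$$
A smaller $S$ means a larger step size. The next condition is needed only when we assert that stable minima exist.

**Condition 3.3.** Either $\rho$ is a constant with $\eta\rho\le1$, or $\rho=\operatorname{tr}(\Sigma)/m$, which is the adaptive damping of [1].

## 4 The Curvature That Remains after Removing the Mean

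### 4.1 What Stability Forces

Define
$$\mu=\bar a/\|\bar a\|,\qquad \Pi=I-\mu\mu^\top,\qquad w_0=W^\top\mu,\qquad U=\Pi W.$$
If $u_j$ is row $j$ of $U$, then $w_j=\mu_jw_0+u_j$. We call $w_0$ the *mean neuron*.

Let $\mathcal K$ be the set of probability mixtures of the gated linear units $x\mapsto\mathbf 1\{w^\top x>0\}\,u^\top x$, where $w$ is arbitrary and $\|u\|\le1$. This set is convex and symmetric. Moreover,
$$\phi((w+u)^\top x)-\phi(w^\top x)=\int_0^1\mathbf 1\{(w+tu)^\top x>0\}\,u^\top x\,dt\ \in\ \|u\|\,\mathcal K. \tag{1}$$
In particular, a network of path norm $R$ lies in $R\mathcal K$.

**Proposition 4.1.** Every stable minimum of MAC or SGD satisfies
$$(d-1)\|v\|^2+\|U\|_F^2\le\frac{512\,b}{\eta},\qquad \|\Pi A\Pi\|\le\frac2\eta .$$
It can be written as
$$f_\theta(x)=(v^\top\mu)\,\phi(w_0^\top x)+h(x),\qquad h\in CS\sqrt b\;\mathcal K. \tag{2}$$
For SGD we also have $\|W\|_F^2\le128/\eta$, and hence $f_\theta\in CS\,\mathcal K$.

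For MAC the proposition gives no bound on $w_0$ or on the path norm. The decomposition (2) replaces such a bound. Apart from a single unit, the mean neuron only determines gates.

### 4.2 What Stability Permits

Define
$$\Omega(W)=\|\Sigma\|+\frac1B\max_i\|a(x_i)\|^2,\qquad \operatorname{cost}(\theta)=\|v\|\,\Omega(W)^{1/2}.$$

**Proposition 4.2.**

(i) Under Condition 3.3, if $\theta$ is a minimum with $\operatorname{cost}(\theta)\le S/7$, then $(tW,v/t)$ is stable for MAC for some $t>0$. The same holds for SGD if $\|\Sigma\|$ is replaced by $\|A\|$ in the definition of $\Omega$.

(ii) For finitely many regular networks $\theta_k$ and reals $\alpha_k$, the function $\sum_k\alpha_kf_{\theta_k}$ is computed by a regular network of cost at most $\sum_k|\alpha_k|\operatorname{cost}(\theta_k)$.

### 4.3 Interpolation with Bounded Spectral Norm

The next result shows how much is permitted by replacing $A$ with $\Sigma$.

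**Proposition 4.3.** There are absolute constants $c_0,c\in(0,1)$ such that the following hold when $n\le c_0d^2$.

(i) Every $y\in\mathbb R^n$ with $\|y\|_\infty\le c\sqrt d$ and $\|y\|\le cd$ is interpolated exactly by a regular network with $\|v\|\le1$ and $\|W\|\le1$.

(ii) Every $W$ with $\|W\|\le1$ satisfies $\|\Sigma\|\le100d^2/n$.

The three propositions are proved in Appendices B and C.

## 5 Generalization Analysis

A *target* is a network $f^*$ chosen independently of the sample. It gives the labels $y_i=f^*(x_i)$. The *error* of a minimum is $\|f_\theta-f^*\|_{L^1}$.

### 5.1 The Worst Stable Minimum

**Theorem 5.1.** Let the target have path norm $R$.

(i) Every stable minimum of MAC has error at most $C\big(R\tau+b/(\eta\sqrt n)\big)$. Every stable minimum of SGD has error at most $C\big(R\tau+\sqrt b/(\eta\sqrt n)\big)$.

(ii) Assume Condition 3.3 and $S\ge C_0R\sqrt{1+(\log n)/B}$, for a suitable constant $C_0$. Then each method has a stable minimum that computes $f^*$. The supremum $\mathcal E$ of the error over the stable minima of MAC, of all widths, satisfies
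$$\frac{c\,b}{\eta\sqrt{n+bd}}\ \le\ \mathcal E\ \le\ \frac{C\,b}{\eta\sqrt n}.$$

The two bounds match for $n\ge bd$. At equal step size, the worst error of MAC then exceeds that of SGD by a factor of at least $c\sqrt b$.

### 5.2 Memorization

**Theorem 5.2.** There is an absolute constant $S_0\ge1$ for which the following hold.

(i) Assume Condition 3.3, $S\ge S_0$ and $n\le c_0bd$. Then MAC has a stable minimum for every label vector with $\|y\|\le2\sqrt n$ and $\|y\|_\infty\le2\sqrt{n/d}$.

(ii) Let the labels be independent uniform signs, independent of the inputs. If MAC has a stable minimum, then $n\le C(1+S^2b)d$. If SGD has one, then $n\le CS^2d$.

### 5.3 The Most Stable Minima

One might hope to exclude the bad minima of Theorem 5.1 by raising the step size as far as possible. Our main result shows that, for MAC, this can exclude the good minima instead.

**Theorem 5.3.** For every $\varepsilon\in(0,1)$ there are a nonzero target $f^*$ on the first two coordinates and constants $S_1,C_1$, all independent of $d$, $n$ and $B$, with the following properties. Let $B\ge\log n$, and let $\rho$ be adaptive or a constant at most $1$.

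(i) Both methods have stable minima at $S=S_1$. For every $S\le S_1$, all stable minima of SGD have error at most $C_1\sqrt{d/n}$, and all stable minima of MAC have error at most $C_1\sqrt{bd/n}$.

(ii) Suppose $n\le c_0bd$. Then MAC has stable minima at $S=S_0$. For every $S\le S_0$, **every** stable minimum of MAC satisfies
$$\|f_\theta-f^*\|_{L^1}\ge(1-\varepsilon)\|f^*\|_{L^1}.$$

**Remark 5.4.** By the *most stable* minima we mean those that survive longest as the step size grows. For SGD, these have vanishing error throughout the range of Assumption 3.1. For MAC, they fail when $n\le c_0bd$ and have vanishing error when $n/(bd)\to\infty$. The reason is that MAC memorizes at a cost bounded by an absolute constant, while representing a rapidly oscillating target costs more. At the step sizes in (ii), SGD has no stable minimum at all: the lower bound in (ii) uses stability only through Proposition 4.1, so for SGD it would contradict Theorem 5.1(i).

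**Remark 5.5.** Inverting all of $A$ removes the constraint completely. Consider full-batch FOOF with the same decoupled damping, so that $M_1=\rho(A+\rho I)^{-1}$ and $M_0\preceq I$. The calculation in Appendix B.2 gives $\|H\|\le4\|v\|^2+\rho$. If $\eta\rho\le1$, every minimum becomes stable after rescaling. MAC therefore lies strictly between SGD and FOOF.

The theorems are proved in Appendices D, E and F.

## 6 Conclusions

The dominant eigenvalue of the activation factor acts as a regularizer. Once MAC removes it, stable minima still generalize, but the worst-case guarantee needs a factor of order $\min\{B,d\}$ more samples than the guarantee for SGD. Below the new threshold, stability can favor memorization over learning.

These results describe the set of linearly stable minima of a two-layer model with Gaussian inputs. They do not identify the minimum reached from a given initialization. They also do not conflict with the test accuracies reported in [1], where weight decay and other regularization were used. Extending the analysis to training trajectories and to deeper networks remains open.

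# Appendix

## A Required Lemmas

We use standard tools found in [23]: symmetrization, contraction, Gaussian concentration, VC and volumetric covering bounds, and norm bounds for sub-Gaussian matrices. The first lemma is known in closely related forms [7, 9, 18].

**Lemma A.1.** A stable minimum satisfies $\|H\|\le2/\eta$ and $\operatorname{tr}H\le2B/\eta$. Conversely, a minimum is stable if $\|H\|+\max_i\|g_i\|^2/B\le2/\eta$.

*Proof.* Boundedness of $\mathbb E\xi_t=(I-\eta H)^t\xi_0$ gives the first bound. The map
$$\mathcal T(Z)=\mathbb E(I-\eta H_B)Z(I-\eta H_B)$$
is self-adjoint on symmetric matrices. Stability makes its powers bounded, so its norm is at most $1$. Hence $\operatorname{tr}\mathcal T(I)\le\operatorname{tr}I$, that is, $\eta\operatorname{tr}\mathbb EH_B^2\le2\operatorname{tr}H$. Now
$$\mathbb EH_B^2=(1-1/B)H^2+\hat{\mathbb E}\big[\|g\|^2gg^\top\big]/B.$$
Its trace is at least $(\operatorname{tr}H)^2/B$, which gives the second bound. Under the hypothesis of the converse, the same identity gives $\mathbb EH_B^2\preceq(2/\eta)H$. Thus $\mathbb E(I-\eta H_B)^2\preceq I$. ∎

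**Lemma A.2.** The sample has the following properties.

(a) $\|X\|^2\le4n$ and $\max_i\|x_i\|^2\le2d$.

(b) For all $w\ne0$, we have $\Gamma_w:=\hat{\mathbb E}[\mathbf 1\{w^\top x>0\}xx^\top]\succeq I/8$ and $\|w\|/8\le\hat{\mathbb E}\phi(w^\top x)\le2\|w\|$.

(c) For all $h\in\mathcal K$, we have $\hat{\mathbb E}|h|\le2$ and $\|h\|_{L^1}\le\hat{\mathbb E}|h|+C\tau$.

(d) For all $w$ and all unit $\nu\in\operatorname{span}(e_1,e_2)$, we have $\big|\hat{\mathbb E}[\phi(w^\top x)\nu^\top x]-w^\top\nu/2\big|\le C\tau\|w\|$.

*Proof.* Part (a) is standard. It implies the upper bound in (b) and the first bound in (c).

For $w\ne0$ and unit $u$, the symmetry $x\mapsto-x$ gives
$$\mathbb P(w^\top x>0,\ |u^\top x|\ge1)=\tfrac12\mathbb P(|u^\top x|\ge1)>0.15.$$
These events form a class of VC dimension $O(d)$, and $n/d\to\infty$. So their empirical probabilities are all at least $1/8$. This proves the matrix bound in (b). Taking $u=w/\|w\|$ proves the remaining bound.

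For (c), let $\epsilon_i$ be independent uniform signs. We claim that
$$\mathbb E\sup_{h\in\mathcal K}\sum_i\epsilon_ih(x_i)=\mathbb E\sup_w\Big\|\sum_i\epsilon_i\mathbf 1\{w^\top x_i>0\}x_i\Big\|\le C\sqrt{nd}. \tag{3}$$
Condition on $X$, fix a unit $u$, and put $Z_u=\sup_w\sum_i\epsilon_i\mathbf 1\{w^\top x_i>0\}u^\top x_i$. Apply Dudley's inequality with the VC covering bound for half-spaces, under the probability weights $(u^\top x_i)^2/\|Xu\|^2$. This gives $\mathbb EZ_u\le C\sqrt d\,\|Xu\|$. By bounded differences, $Z_u-\mathbb EZ_u$ is sub-Gaussian at scale $\|Xu\|$. The expected maximum over a $1/2$-net of at most $5^d$ unit vectors is therefore at most $C\sqrt d\,\|X\|$. This proves (3). Symmetrization, contraction and Markov's inequality now give (c).

For (d), note that $\mathbb E[\phi(w^\top x)\nu^\top x]=w^\top\nu/2$. It suffices to treat $\nu=e_1$ and $\nu=e_2$. Symmetrization and contraction bound the expected supremum of the deviation over $\|w\|\le1$ by
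$$\frac4n\,\mathbb E\Big\|\sum_i\epsilon_i|\nu^\top x_i|\,x_i\Big\|\le4\sqrt{(d+2)/n}.$$
Markov's inequality finishes the proof. ∎

## B Proofs of Propositions 4.1 and 4.2

### B.1 Proof of Proposition 4.1

Let $G$ have rows $g_i$, and put $N=\hat{\mathbb E}[gx^\top]=G^\top X/n$. Lemmas A.1 and A.2(a) give
$$\|N\|_F^2\le n^{-2}\min\{\|G\|^2\|X\|_F^2,\ \|G\|_F^2\|X\|^2\}\le4\min\{d\|H\|,\operatorname{tr}H\}\le8b/\eta .$$
We bound the blocks of $N$ from below. The block belonging to $w_j$ is $v_jM_0^{1/2}\Gamma_{w_j}$. Its squared Frobenius norm is
$$v_j^2\operatorname{tr}(M_0\Gamma_{w_j}^2)\ge v_j^2(d-1)/64.$$

The block belonging to $v$ is $M_1^{1/2}\hat{\mathbb E}[ax^\top]$. Since $\Pi M_1^{1/2}=\Pi$, its Frobenius norm is at least that of $N'=\Pi\,\hat{\mathbb E}[ax^\top]$. The entries of $\mu$ are nonnegative, so $\mu_j\phi(w_0^\top x)=\phi(\mu_jw_0^\top x)$. Using $U^\top\mu=0$ and (1), we get
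$$\langle U,N'\rangle=\hat{\mathbb E}\big\langle Ux,\ a(x)-\mu\,\phi(w_0^\top x)\big\rangle=\sum_j\int_0^1u_j^\top\Gamma_{\mu_jw_0+tu_j}u_j\,dt\ge\frac{\|U\|_F^2}{8}.$$
Here, if $u_j\ne0$, the vector $\mu_jw_0+tu_j$ vanishes for at most one $t$. Thus $\|N'\|_F^2\ge\|U\|_F^2/64$. Summing over blocks proves the first inequality. The second follows from
$$\|\Pi A\Pi\|\le\|M_1^{1/2}AM_1^{1/2}\|\le\|H\|.$$

For (2), take $h=\sum_jv_j[\phi(w_j^\top x)-\phi(\mu_jw_0^\top x)]$. By (1) and Cauchy–Schwarz, $h\in\|v\|\|U\|_F\mathcal K$. The first inequality gives
$$\|v\|\le CS\sqrt\eta,\qquad \|v\|\|U\|_F\le CS\sqrt b. \tag{4}$$
For SGD, Lemma A.2(b) also gives $\|W\|_F^2/64\le\|\bar a\|^2\le\|A\|\le2/\eta$. The path norm is then at most $\|v\|\|W\|_F\le CS$. ∎

### B.2 Proof of Proposition 4.2

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. We use this fact in both parts.

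(i) A perturbation $\Delta$ of $W$ changes $f_\theta(x_i)$ to first order by at most $\|v\|\|\Delta x_i\|$. So the first-layer block of $H$ has norm at most $4\|v\|^2$. The output block has norm at most
$$\|\Sigma\|+\bar a^\top M_1\bar a\le\|\Sigma\|+\rho.$$
Also $\|g_i\|^2\le2d\|v\|^2+\|a(x_i)\|^2$. Condition 3.3 gives $\rho\le\max\{1/\eta,\|\Sigma\|\}$. Hence, at the rescaled network $(tW,v/t)$,
$$\|H\|+\frac{\max_i\|g_i\|^2}{B}\le\frac{6d\|v\|^2}{bt^2}+2t^2\Omega(W)+\frac1\eta .$$
The infimum over $t$ of the first two terms is $\sqrt{48d/b}\,\operatorname{cost}(\theta)$, which is less than $1/\eta$. Lemma A.1 now applies. For SGD the output block is $A$, and the proof is the same.

(ii) Absorb $\alpha_k$ into $v_k$, and discard the terms with $v_k=0$. By Lemma A.2(b), every regular neuron is active on some sample and inactive on another, so $\Omega(W_k)>0$. Rescale each network so that $\|v_k\|^2$ and $\Omega(W_k)$ both equal its cost, and stack the networks. Both $\|v\|^2$ and $\Omega$ are subadditive under stacking. ∎

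## C Proof of Proposition 4.3

All constants in this appendix are absolute. Let $\mathcal F$ be the set of functions $f_\theta$ with $\|v\|\le1$ and $\|W\|\le1$. Its members are $1$-Lipschitz and have path norm at most $\sqrt d$. It is symmetric. It is also convex, as one sees by stacking $\sqrt t\,\theta$ and $\sqrt{1-t}\,\theta'$. We bound the support function of its restriction to the sample from below.

**Step 1: upper bounds.** For $\lambda\in\mathbb R^n$, define the seminorm
$$\bar h(\lambda)=\sup_{f\in\mathcal F}\sum_i\lambda_i(f(x_i)-\mathbb Ef).$$
Symmetrization and contraction give
$$\mathbb E\bar h(\lambda)\le4\sqrt d\;\mathbb E\Big\|\sum_i\lambda_ix_i\Big\|\le4d\|\lambda\|.$$
As a function of $X$ in the Frobenius norm, $\bar h(\lambda)$ is $\|\lambda\|$-Lipschitz. So it exceeds $5d\|\lambda\|$ with probability at most $e^{-d^2/2}$. Take $c_0\le1/4$ and a $1/2$-net of at most $5^n$ unit vectors. With probability $1-o(1)$, for all $\lambda$,
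$$\bar h(\lambda)\le10d\|\lambda\|,\qquad \bar h(\lambda)\le3\sqrt d\,\|\lambda\|_1. \tag{5}$$
The second bound follows from the Lipschitz property and Lemma A.2(a).

If $\|W\|\le1$ and $\|v\|=1$, the first bound gives $v^\top\Sigma v\le\hat{\mathbb E}(f_\theta-\mathbb Ef_\theta)^2\le100d^2/n$. This proves (ii).

**Step 2: a lower bound for one vector.** For $J\subset\{1,\dots,n\}$ with $|J|\le d/2$, define
$$h_J(\lambda)=\sup\Big\{\sum_i\lambda_if_\theta(x_i):\ \|v\|,\|W\|\le1,\ \ \mathbb Ef_\theta=0,\ \ Wx_i=0\text{ for }i\in J\Big\}.$$
This seminorm ignores the coordinates in $J$, and $h_J\le h_\emptyset\le\bar h$.

Let $\alpha\ne0$ and $\beta$ be fixed vectors that vanish on $J$. Suppose that $\alpha_i\beta_i\ge0$ for all $i$, $\|\beta\|\le1$ and $\|\beta\|_\infty\le d^{-1/2}$. We claim that, for some $c_1\in(0,1)$,
$$\mathbb P\big(h_J(\alpha)<c_1d\,\alpha^\top\beta\big)\le C\exp\big(-cd^2(\alpha^\top\beta)^2/\|\alpha\|^2\big). \tag{6}$$

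Condition on $(x_i)_{i\in J}$ and put $k=\lfloor d/4\rfloor$. Choose $2k$ orthonormal directions perpendicular to these samples, and write $(z,x')\in\mathbb R^k\times\mathbb R^k$ for the corresponding coordinates of $x$. For $i\notin J$, the pairs $(z_i,x_i')$ are independent standard Gaussians. Let $T$ be the $k\times k$ matrix with rows
$$t_j=k^{-1/2}\sum_{i\notin J}\beta_i\operatorname{sign}(z_{ij})\,x_i',$$
and define
$$f(x)=\frac1{2\sqrt k}\sum_{j=1}^k\big(|z_j+t_j^\top x'|-|z_j-t_j^\top x'|\big)=\frac1{\sqrt k}\sum_{j=1}^k\operatorname{clip}\big(\operatorname{sign}(z_j)\,t_j^\top x',\ |z_j|\big).$$
Here $\operatorname{clip}(s,r)$ truncates $s$ to $[-r,r]$. The function $f$ is odd in $x'$, so it has mean zero. It is a network of $4k$ neurons with $\|v\|=1$ and $\|W\|\le2\max\{1,\|T\|\}$. Therefore
$$\sum_i\alpha_if(x_i)\le2\max\{1,\|T\|\}\,h_J(\alpha). \tag{7}$$

Suppose $D$ is a fixed matrix and $Z$ has $k$ columns, with independent standard Gaussian or sign entries. Chevet's inequality gives
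$$(\mathbb E\|DZ\|^2)^{1/2}\le C(\|D\|_F+\sqrt k\|D\|).$$
Apply this first to the matrix with rows $x_i'$, conditionally on the $z_i$. Then apply it to the sign matrix with $D=\operatorname{diag}(\beta)$. The result is
$$(\mathbb E\|T\|^2)^{1/2}\le C(\|\beta\|+\sqrt k\|\beta\|_\infty)\le C.$$

Next, fix $i\notin J$ and condition on $x_i'$ and all the $z_l$. The variable $\operatorname{sign}(z_{ij})t_j^\top x_i'$ is then Gaussian, with mean $\beta_i\|x_i'\|^2/\sqrt k$ and variance $\sigma^2\le\|x_i'\|^2/k$. Neither parameter depends on the $z_l$.

For independent standard normals $Z,Z'$, the function $s\mapsto\mathbb E\operatorname{clip}(s+\sigma Z,|Z'|)$ is odd and nondecreasing. Its derivative is $\mathbb P(|s+\sigma Z|<|Z'|)$, which is at least $c$ for $|s|\le2$ and $\sigma\le2$. With probability at least $1/2$ we have $k/2\le\|x_i'\|^2\le2k$, and both parameters then lie in this range. Summing over $j$ gives $\alpha_i\mathbb Ef(x_i)\ge cd\,\alpha_i\beta_i$.

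By (7) and Cauchy–Schwarz, $(\mathbb Eh_J(\alpha)^2)^{1/2}\ge cd\,\alpha^\top\beta$. The nonnegative variable $h_J(\alpha)$ is $\|\alpha\|$-Lipschitz in $(x_i)_{i\notin J}$. Its mean is therefore at least $cd\,\alpha^\top\beta-\|\alpha\|$. Gaussian concentration proves (6) when $d\,\alpha^\top\beta/\|\alpha\|$ exceeds a large constant. Otherwise (6) holds by the choice of $C$.

**Step 3: three families of vectors.** Put $q=\lceil\sqrt d\rceil$, $s=\lfloor d/2\rfloor$, $\epsilon=c_1/80$ and $L=4/\epsilon$. Consider the following types of pairs $(J,\alpha)$, where $\alpha$ vanishes on $J$.

| Type $l$ | Size of $J$ | Restriction on $\alpha$ | Norm $N_l(\alpha)$ |
|---|---|---|---|
| 0 | $0$ | at most $q$ nonzero entries | $\sqrt d\,\Vert\alpha\Vert_1$ |
| 1 | $q$ | at most $s$ nonzero entries, and $\Vert\alpha\Vert_\infty\le\Vert\alpha\Vert_1/(\epsilon q)$ | $\sqrt d\,\Vert\alpha\Vert_1$ |
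| 2 | $s$ | $\Vert\alpha\Vert_\infty\le L\Vert\alpha\Vert/\sqrt d$ | $d\,\Vert\alpha\Vert$ |

For types 0 and 1, apply (6) with $\beta=\operatorname{sign}(\alpha)/\sqrt d$, and use $\|\alpha\|^2\le\|\alpha\|_1\|\alpha\|_\infty$. For a fixed pair, the bound $h_J(\alpha)\ge c_1N_l(\alpha)$ fails with probability at most $Ce^{-cd}$ for type 0 and $Ce^{-cd^{3/2}}$ for type 1. For type 2, take $\beta=\alpha/(L\|\alpha\|)$. The bound $h_J(\alpha)\ge(c_1/L)N_2(\alpha)$ fails with probability at most $Ce^{-cd^2}$.

For each $J$ and each support, choose a net of the admissible vectors with $N_l(\alpha)=1$, consisting of such vectors. Use mesh $c_1/(20L)$ in the norm $N_l$. The total numbers of pairs for the three types are at most $e^{C\sqrt d\log d}$, $e^{Cd\log d}$ and $e^{Cn}$. If $c_0$ is small enough, all three union bounds tend to zero.

By (5), $h_J\le10N_l$, so the bounds extend from the nets with the loss of a factor $2$. Simultaneously for all pairs,
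$$h_J(\alpha)\ge\frac{c_1}2N_l(\alpha)\quad(l=0,1),\qquad h_J(\alpha)\ge\frac{c_1}{2L}N_2(\alpha)\quad(l=2). \tag{8}$$

**Step 4: all vectors.** Given $\lambda\ne0$, write $\lambda=\alpha^0+\alpha^1+\alpha^2$. Here $\alpha^0$ keeps the $q$ entries of largest magnitude, $\alpha^1$ keeps the next $s-q$, and $\alpha^2$ keeps the rest. Put $n_l=N_l(\alpha^l)$, and choose $l$ to maximize $\epsilon^{-l}n_l$. Let $J$ be the set of indices in the groups before $l$.

The pair $(J,\alpha^l)$ has type $l$. This is clear for $l=0$. For $l=1$ and $l=2$ it follows from $n_{l-1}\le n_l/\epsilon$, which gives, respectively,
$$\|\alpha^1\|_\infty\le\frac{\|\alpha^0\|_1}q\le\frac{\|\alpha^1\|_1}{\epsilon q},\qquad \|\alpha^2\|_\infty\le\frac{\|\alpha^1\|_1}{s-q}\le\frac{4\|\alpha^2\|}{\epsilon\sqrt d}.$$
Every later group satisfies $n_{l'}\le\epsilon n_l$. By (5) and (8),
$$h_\emptyset(\lambda)\ge h_J(\lambda)\ge h_J(\alpha^l)-10\sum_{l'>l}n_{l'}\ge\frac{c_1}{2L}\,n_l\ge c_2(n_0+n_1+n_2).$$

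Let $Q=\{y:\|y\|_\infty\le\sqrt d,\ \|y\|\le d\}$. Every $y\in Q$ satisfies $\lambda^\top y\le n_0+n_1+n_2$. By separation, the closure of $\{(f(x_i))_i:f\in\mathcal F\}$ contains $c_2Q$.

The regular networks with $\|v\|,\|W\|\le1$ give a convex subset with the same closure, since we may perturb $W$ and shrink it slightly. A convex subset of $\mathbb R^n$ contains the interior of its closure. So this subset contains $(c_2/2)Q$, which proves (i). ∎

## D Proof of Theorem 5.1

### D.1 Upper Bounds

Consider a stable minimum of MAC. In (2), write $h\in s\mathcal K$ with $s=CS\sqrt b$. On the sample, $(v^\top\mu)\phi(w_0^\top x)=f^*(x)-h(x)$. Lemma A.2(b,c) gives
$$|v^\top\mu|\,\|w_0\|\le16(R+s).$$
Hence $f_\theta-f^*\in17(R+s)\mathcal K$. This function vanishes on the sample, so Lemma A.2(c) bounds its $L^1$ norm by $C(R+S\sqrt b)\tau$. For SGD, $f_\theta-f^*\in C(R+S)\mathcal K$, and the bound is $C(R+S)\tau$. Since $S\tau=\sqrt b/(\eta\sqrt n)$, this proves (i) and the upper bound in (ii).

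### D.2 Stability of the Target

Remove the neurons of the target that contribute zero, and balance the others so that $|v_j|=\|w_j\|$. Then $\|v\|^2=\|W\|_F^2=R$, and the network is almost surely regular. Lemma A.2(a) gives $\|\Sigma\|\le\|A\|\le4R$. Gaussian concentration gives $\max_i\|Wx_i\|^2\le CR\log n$.

For either method, the cost is therefore at most $CR\sqrt{1+(\log n)/B}$. This is at most $S/14$ if $C_0$ is large enough, and Proposition 4.2(i) applies.

### D.3 Lower Bound

**Lemma D.1.** There is a regular network that vanishes on the sample, has $L^1$ norm at least $c$, and has cost at most $C\sqrt{1+n/(bd)}$.

Multiply this network by $cS/\sqrt{1+n/(bd)}$, with $c$ small enough that its cost is at most $S/14$, and add it to the target. By Proposition 4.2, the sum is computed by a stable minimum of MAC. Its error is at least
$$\frac{cS}{\sqrt{1+n/(bd)}}=\frac{c\,b}{\eta\sqrt{n+bd}}.$$
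This proves the theorem, given the lemma.

*Proof of Lemma D.1.* Let $m=2\lceil Ln/d\rceil$, where the constant $L$ is chosen below. For large $d$ we have $m\le n$. Draw the rows of $W$ independently and uniformly from the unit sphere, and put
$$f_W(x)=m^{-1/2}\sum_{j=1}^m(-1)^j\phi(w_j^\top x).$$
Call $W$ *good* if it is regular and
$$\Omega(W)\le C(1+m/b),\qquad \|f_W\|_{L^4}\le C_2,\qquad \max_{j\ne l}|w_j^\top w_l|\le d^{-1/3}.$$
Here $C$ and $C_2\ge1$ are absolute constants.

We first show that many matrices are good. With probability $1-o(1)$, we have $\|W\|^2\le C(1+m/d)$ and the third condition holds. Given $W$, Gaussian concentration shows that $a(x)-\mathbb Ea(x)$ is sub-Gaussian at scale $\|W\|$. Since $m\le n$, we get $\|\Sigma\|\le C\|W\|^2$ with probability $1-o(1)$. Likewise,
$$\max_i\|Wx_i\|\le\sqrt m+2\|W\|\sqrt{\log n}\le C\sqrt m,$$
because $\log n=o(\min\{m,d\})$. This gives the first condition.

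Pairing consecutive neurons writes $f_W(x)$ as a normalized sum of independent symmetric variables. Hence $\mathbb E\|f_W\|_{L^4}^4\le C$, and the second condition holds with probability at least $0.9$. By Fubini's theorem, for all samples outside a set of probability $o(1)$, the good matrices have measure at least $1/2$. Fix such a sample.

We next find many well-separated good networks. Put $r=\lceil3/\kappa\rceil+3$ and $p=2r+2$. The coefficient $\hat\phi_p$ of $\phi$ in the orthonormal Hermite basis is nonzero, because $p$ is even. Let $T_W=m^{-1/2}\sum_j(-1)^jw_j^{\otimes p}$. Projection onto Hermite degree $p$ gives
$$\|f_W-f_{W'}\|_{L^2}\ge|\hat\phi_p|\,\|T_W-T_{W'}\|_F.$$
Suppose $W$ is good. Since $md^{-r/3}\le0.1$, Gershgorin's theorem places the spectra of the Gram matrices of $(w_j^{\otimes r})_j$ and $(w_j^{\otimes p})_j$ in $[0.9,1.1]$. Thus $\|T_W\|_F^2\ge0.9$, and every unit $w$ satisfies
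$$\sum_j(w^\top w_j)^p\le1.1\max_j(w^\top w_j)^2.$$

Say that $W'$ is *near* $W$ if at least $m/4$ of its rows $w'$ satisfy $\max_j|w_j^\top w'|\ge1/2$. By the spherical cap bound, the matrices near $W$ have measure at most
$$2^m(2me^{-d/8})^{m/4}\le e^{-md/40}.$$
If $W'$ is good and is not near $W$, then
$$|\langle T_W,T_{W'}\rangle|\le1.1\Big(\frac14+\frac34\cdot\frac14\Big)<\frac12.$$
It follows that $\|T_W-T_{W'}\|_F^2\ge0.8$. Greedy selection therefore yields at least $\frac12e^{Ln/20}$ good networks at pairwise $L^2$ distance at least $0.8|\hat\phi_p|$.

Let $\mathcal C$ be the absolutely convex hull of these functions, and put $\beta=|\hat\phi_p|/(4C_2)\le1$. The restriction of $\mathcal C$ to the sample is the unit ball of a normed space of dimension at most $n$. That ball contains at most $(1+2/\beta)^n$ points at pairwise distance greater than $\beta$. Choose $L$ so that our family is larger than this.

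There are then distinct members $f_W,f_{W'}$ of the family and some $f_0\in\mathcal C$ such that
$$f=f_W-f_{W'}-\beta f_0$$
vanishes on the sample. We have $\|f\|_{L^2}\ge|\hat\phi_p|/2$ and $\|f\|_{L^4}\le3C_2$. Hölder's inequality gives
$$\|f\|_{L^1}\ge\|f\|_{L^2}^3/\|f\|_{L^4}^2\ge c.$$
Finally, $f\in3\mathcal C$. By Proposition 4.2(ii), it is computed by a regular network of cost at most $C\sqrt{1+m/b}\le C'\sqrt{1+n/(bd)}$. ∎

## E Proof of Theorem 5.2

(i) Apply Proposition 4.3(i) to $cd\,y/(2\sqrt n)$ and rescale the output weights. This gives a minimum with $\|W\|\le1$ and $\|v\|\le C\sqrt n/d$. Proposition 4.3(ii) and Lemma A.2(a) give $\Omega(W)\le100d^2/n+2d/B$. Therefore
$$\operatorname{cost}(\theta)^2\le C\Big(1+\frac n{dB}\Big)\le2C,$$
with $C$ absolute. Choose $S_0\ge1$ with $S_0^2\ge98C$, and apply Proposition 4.2(i).

(ii) By (3) and Markov's inequality, $\sum_iy_ih(x_i)\le C\sqrt{nd}$ for all $h\in\mathcal K$. For MAC, the argument of Appendix D.1 with $\hat{\mathbb E}|y|=1$ gives $f_\theta\in C(1+S\sqrt b)\mathcal K$. For SGD, $f_\theta\in CS\mathcal K$. Both claims now follow from $n=\sum_iy_if_\theta(x_i)$. ∎

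## F Proof of Theorem 5.3

### F.1 The Target and a Test Function

Let $(r,\vartheta)$ be polar coordinates in the plane of the first two input coordinates. For even $k\ge4$ and integer $j$, define
$$f_k(x)=(-1)^j\,r\,\frac{\sin\big((j+\frac12)\pi/k-\vartheta\big)}{\sin(\pi/(2k))}\qquad\text{for }\ \frac{j\pi}k\le\vartheta\le\frac{(j+1)\pi}k .$$
This function is continuous, even, and linear on each sector. On each of the $k$ boundary lines, subtract a multiple of the distance to that line so as to cancel the kink on one ray. By evenness, the kink on the opposite ray cancels too. What remains is linear and even, so it is zero. Thus $f_k$ is a network with $2k$ neurons.

We have $|f_k|\le r$ and, for $r>0$, $\operatorname{sign}f_k=\operatorname{sign}\cos k\vartheta$. Concavity of the sine on $[0,\pi/2]$ gives $\|f_k\|_{L^1}\ge\mathbb Er/2\ge1/2$.

**Lemma F.1.** Given $\epsilon\in(0,1)$ and an integer $p\ge2$, there are an even $k$ and a constant $C_*$, independent of $d$, with the following property. For each unit $\nu\in\operatorname{span}(e_1,e_2)$ there is a function $\chi$ such that
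$$|\chi|\le1+\epsilon,\qquad \mathbb E[\chi f_k]\ge\|f_k\|_{L^1}-\epsilon,$$
and, for all $w\ne0$,
$$\big|\mathbb E[\chi(x)\phi(w^\top x)]\big|\le|w^\top\nu|\,\min\Big\{\frac2{\sqrt p},\ C_*\Big(\frac{|w^\top\nu|}{\|w\|}\Big)^{p-1}\Big\}. \tag{9}$$

*Proof.* Use orthonormal coordinates $(s,t)$ in the plane with $s=\nu^\top x$. Let $\gamma$ be the standard normal density. Choose a smooth function $\omega(s,t)$ with values in $[0,1]$ and compact support in $\{t\ne0\}$. Choose a smooth $\sigma:\mathbb R\to[-1,1]$ with $\sigma(\cdot+\pi)=-\sigma$. We can make these choices independently of $k$ and $\nu$ so that
$$\mathbb E[r(1-\omega)]\le\epsilon/3,\qquad \mathbb E\big[r\,|\sigma(k\vartheta)-\operatorname{sign}\cos k\vartheta|\big]\le\epsilon/3.$$
Then $\chi^0=\omega\,\sigma(k\vartheta)$ satisfies $\mathbb E[\chi^0f_k]\ge\|f_k\|_{L^1}-2\epsilon/3$.

For $0\le l<p$, put $m_l(t)=\int\chi^0(s,t)s^l\gamma(s)\,ds$. The function $\sigma$ has a bounded primitive, and $|\partial_s\vartheta|=|t|/r^2$ is bounded below on the support of $\omega$. One integration by parts gives $m_l(t)=O(1/k)$, uniformly in $t$ and $\nu$.

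Fix $q_l\in C_c^\infty(\mathbb R)$ with $\int q_l(s)s^{l'}\gamma(s)\,ds=\mathbf 1\{l=l'\}$ for $0\le l,l'<p$. Define
$$\chi(s,t)=\chi^0(s,t)-\sum_{l<p}m_l(t)q_l(s).$$
Fix $k$ so large that the correction is at most $\epsilon/6$ everywhere. Since $\|f_k\|_{L^1}\le2$, the first two claims follow. By construction,
$$\int\chi(s,t)s^l\gamma(s)\,ds=0\qquad\text{for all }t\text{ and }0\le l<p. \tag{10}$$

For a Lipschitz function $g$ of one Gaussian variable, the part of Hermite degree at least $p$ has $L^2$ norm at most $\|g'\|_{L^2}/\sqrt p$. Apply this to $\phi(w^\top x)$ as a function of $s$, whose derivative is bounded by $|w^\top\nu|$. Together with (10) and $|\chi|\le2$, this proves the first bound in (9).

For the second bound we may assume $\|w\|=1$. The expectation involves only $s$, $t$ and one further Gaussian coordinate $t'$, so we work in $\mathbb R^3$. By (10), integrating $p$ times in $s$ gives
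$$\chi(s,t)\gamma(s)\gamma(t)\gamma(t')=\partial_s^pG,\qquad G=G_0(s,t)\gamma(t'),\qquad G_0\in C_c^\infty(\mathbb R^2).$$
Changing $\nu$ only changes the phase of $\sigma$. So the support and the $C^p$ norm of $G_0$ are bounded uniformly in $\nu$. In the sense of distributions, $\partial_s^p\phi(w^\top x)=(w^\top\nu)^p\,\partial_w^p\phi(w^\top x)$, where $\partial_w$ is the derivative in $x$ along $w$. Integration by parts gives
$$\mathbb E[\chi(x)\phi(w^\top x)]=(w^\top\nu)^p\int_{\mathbb R^3}\partial_w^pG(x)\,\phi(w^\top x)\,dx.$$
The last integral is bounded uniformly in $w$ and $\nu$. ∎

### F.2 Proof of the Theorem

Put $\epsilon=\varepsilon/8$. Take an integer $p\ge1+2/\kappa$, large in terms of $\epsilon$ and $S_0$ as specified below. Let $f^*=f_k$ be given by Lemma F.1, and let $R$ be its path norm.

Part (i) follows from Theorem 5.1 with $S_1=\max\{1,\sqrt2\,C_0R\}$. Condition 3.3 holds at $S_0$ and at $S_1$, because $S\ge1$ implies $\eta\le1$.

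For (ii), the bound $|f^*|\le r$ gives $\|y\|\le2\sqrt n$ and $\|y\|_\infty\le C\sqrt{\log n}\le2\sqrt{n/d}$ with probability $1-o(1)$. These estimates do not depend on $k$. By Theorem 5.2(i), MAC has a stable minimum at $S=S_0$.

Now let $\theta$ be any stable minimum at some $S\le S_0$. Choose a unit vector $\nu\in\operatorname{span}(e_1,e_2)$ perpendicular to its mean neuron $w_0$, and put $\alpha=W\nu=U\nu$. Then $\mu^\top\alpha=0$ and $\|\alpha\|\le\|U\|_F$. We show that the neurons with a substantial component along $\nu$ have small total weight in that direction.

Let $\zeta=\hat{\mathbb E}[a(x)\,\nu^\top x]$. Cauchy–Schwarz and Proposition 4.1 give
$$\|\Pi\zeta\|^2\le\|\Pi A\Pi\|\;\hat{\mathbb E}(\nu^\top x)^2\le8/\eta.$$
By Lemma A.2(d), $\zeta=\alpha/2+\zeta'$ with $|\zeta_j'|\le C\tau\|w_j\|$. Consequently,
$$\Pi\zeta=\alpha/2+\zeta'-\mu(\mu^\top\zeta'),\qquad |\mu^\top\zeta'|\le C\tau\|W\|_F.$$
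Lemma A.2(b) gives $\mu_j\le16\|w_j\|/\|W\|_F$. The uncontrolled norm $\|W\|_F$ therefore cancels, and
$$|\alpha_j|\le2|(\Pi\zeta)_j|+C_3\tau\|w_j\|.$$

Let $I=\{j:|\alpha_j|\ge2C_3\tau\|w_j\|\}$. For $j\in I$ we have $|\alpha_j|\le4|(\Pi\zeta)_j|$. By (4),
$$\sum_{j\in I}|v_j\alpha_j|\le4\|v\|\sqrt{8/\eta}\le CS_0,\qquad \sum_j|v_j\alpha_j|\le\|v\|\|U\|_F\le CS_0\sqrt d.$$

Take the function $\chi$ that Lemma F.1 provides for $\nu$. Apply the first bound of (9) to the neurons in $I$, and the second to the others. This gives
$$|\mathbb E[\chi f_\theta]|\le\frac{CS_0}{\sqrt p}+CC_*S_0\sqrt d\,(2C_3\tau)^{p-1}.$$
The constants $C$ and $S_0$ do not depend on $p$ or $k$, so we may choose $p$ to make the first term at most $\epsilon$. Since $\tau\le d^{-\kappa/2}$ and $p-1\ge2/\kappa$, the second term is $O(d^{-1/2})$. It is at most $\epsilon$ for large $d$. Using $\|f^*\|_{L^1}\ge1/2$, we conclude that
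$$\|f_\theta-f^*\|_{L^1}\ge\frac{\mathbb E[\chi(f^*-f_\theta)]}{1+\epsilon}\ge\frac{\|f^*\|_{L^1}-3\epsilon}{1+\epsilon}\ge(1-7\epsilon)\|f^*\|_{L^1}\ge(1-\varepsilon)\|f^*\|_{L^1}.\qquad∎$$
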